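# SECOND-ORDER COVERING ON A CONVEX SET WITHOUT A CLOSED RANGE ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study right-hand side perturbations of an equation in Banach spaces, with a closed convex constraint and a mapping that is twice differentiable at a given solution. We give a condition on the first derivative and on the second derivative in one direction. It is necessary and sufficient for covering a horn whose thickness is proportional to the aperture of the admissible directions. No range is assumed closed, and no relative interior is assumed nonempty. The result contains the 2-regularity covering theorem of Arutyunov and Izmailov, and applies to problems with small divisors in which 2-regularity fails. In the setting of that theorem, and in two further cases, the condition is also the weakest one on these data that ensures covering without a prescribed rate. For conical sets it is equivalent to a scalar form of 2-regularity, with half-spaces in place of the kernel of the derivative. We also show that the variant of their theorem based on weak 2-regularity is false as stated, and we correct it.

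**Key words.** constrained equations, singular solution, covering, 2-regularity, nonclosed range, operator pencil

**AMS subject classifications.** 47J05, 47J07, 49J53

## 1. Introduction

Let $X$ and $Y\ne\{0\}$ be real Banach spaces, let $M\subset X$ be closed and convex, and consider the system

$$F(x)=y,\quad x\in M.\tag{1.1}$$

A solution $\bar x$ is known for $y=0$, and we ask for which $y$ there are solutions near $\bar x$. After a translation, $\bar x=0$. Throughout, $F:X\to Y$ is Fréchet differentiable near $0$, and $F'$ is Fréchet differentiable at $0$. For $h\in X$ and $a\in Y$ we write

$$A=F'(0),\quad H=F''(0)[h,\cdot],\quad L=A\operatorname{span}M,\quad \varphi(t)=tAh+t^2\left(\tfrac12Hh+a\right).$$

When $0\in\operatorname{int}AM$, Robinson's theorem [12] gives a solution for every small $y$. Without this condition one turns to 2-regularity. This was done in [4, 11] for $M=X$, and in [1, 2] for conical sets.

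General convex sets were treated by Arutyunov and Izmailov [3, Theorem 5.1]. They assume that $L$ is closed, that $h\in M$ with $\|h\|<1$, and that

$$L+H(\ker A\cap R_M)=Y,\tag{1.2}$$

where $R_M=\operatorname{cone}M$. For $a,b\in\operatorname{ri}AM$ and $\Delta>0$, they obtain $\theta,\delta>0$ such that, for all small $t>0$,

$$\varphi(t)+t\,(\Gamma_{b,\delta}\cap B(0,\theta))+B(0,\theta t^2)\subset F(M\cap B(0,t)\cap\operatorname{cone}B(h,\Delta)).\tag{1.3}$$

Here $\Gamma_{b,\delta}=L\cap(\operatorname{cone}B(b,\delta)\cup\{0\})$. The union over $t$ of the sets on the left is called a horn.

The closed range requirement is tied to the form of (1.2). If $\ker A$ is finite dimensional, then (1.2) forces $AX$ to have finite codimension, and hence to be closed. For an injective compact operator on an infinite dimensional space, or for a derivative along an irrational flow, a different condition is therefore needed. Ours is

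$$\liminf_{t\to0+}\ \inf_{\lambda\in Y^*,\,\|\lambda\|=1}\ \sup\{\langle\lambda,(t^{-1}A+H)u-a\rangle\mid \|u\|\le\rho,\ t(h+u)\in M\}>0\quad\forall\rho>0.\tag{1.4}$$

We prove the following.

- Condition (1.4) is necessary and sufficient for covering a horn of thickness proportional to $\Delta t^2$ by the images of $M\cap B(th,\Delta t)$ (Theorem 5.1). This requires no further assumption on $M$, $L$, $h$, or $a$.
- Suppose that $h\in R_M$ and $a\in\operatorname{ri}AM$, as in [3]. If (1.4) fails, then the conclusion of [3] fails for an explicit quadratic mapping with the same $A$ and $H$. The same holds if $Ah\ne0$, or if $a\in\operatorname{cl}L$ and $Hh\notin\operatorname{cl}L$ (Theorem 5.2). In these cases no condition on the data entering (1.2) can improve on (1.4).
- For conical $M$, condition (1.4) has an equivalent form that involves no limit in $t$. In it, the equation $Au=0$ is replaced by one scalar inequality for each $\lambda$ (Propositions 4.1 and 4.2).

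It is well known in finite dimensions that 2-regularity of a square system bounds $F'(th)^{-1}$ by $O(1/t)$; see [9]. Estimates with this blow-up underlie Gfrerer's directional metric pseudo-regularity and its dual criteria [7]. Condition (1.4) is a one-sided condition of the same type: it involves only right-hand sides near $\varphi(t)$, and allows $F(th)$ to lie on the boundary of the image. Recently, Izmailov and Jelitte [10] derived covering results for set-valued mappings from a regularity concept of Gfrerer. Roubal [13] obtained higher-order covering theorems for finite dimensional targets. We do not treat general set-valued mappings or higher orders.

Sections 2–4 develop the tools and the criteria for (1.4), and section 5 proves the main theorems. Section 6 recovers [3, Theorem 5.1], corrects [3, Theorem 5.2], and treats problems with nonclosed range. Section 7 gives an inverse function theorem for the case $\varphi\equiv0$.

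## 2. Preliminaries

We write $B(x,r)$ for a closed ball, and $\operatorname{cone}S=\{tx\mid t>0,\ x\in S\}$. The algebraic interior of $S$ is $\operatorname{core}S$, and its algebraic interior relative to the affine hull is $\operatorname{rc}S$. As in [3], $\operatorname{ri}S$ is the interior relative to the closed affine hull. The set $M$ is *conical* if it coincides near $0$ with a closed convex cone.

For a convex set $Z\subset Y$ and $c\ge0$, the separation theorem gives

$$\begin{aligned}B(0,c)\subset\operatorname{cl}Z&\iff \sup_{z\in Z}\langle\lambda,z\rangle\ge c\ \text{ whenever }\|\lambda\|=1,\\ \operatorname{dist}(0,Z)\le c&\iff \sup_{z\in Z}\langle\lambda,z\rangle\ge -c\ \text{ whenever }\|\lambda\|=1,\end{aligned}\tag{2.1}$$

with $\sup\emptyset=-\infty$.

If $b\in\operatorname{ri}AM$, then $L$ contains a ball of $\operatorname{cl}L$, and so is closed. The Robinson–Ursescu open mapping theorem [5, Theorem 2.70] then provides $\delta>0$ and $k\ge1$ such that

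$$B(b,\delta)\cap L\subset A(M\cap B(0,k)).\tag{2.2}$$

The next lemma combines the iteration of Graves [8] with Robinson's use of convex combinations. We prove it because the constants matter.

**Lemma 2.1.** *Let $U\subset X$ be closed and convex, with diameter at most $d$, and let $\Lambda:X\to Y$ be continuous and affine. Let $G:U\to Y$ be such that $G-\Lambda$ is bounded in norm by $e$ and is $\ell$-Lipschitz. Suppose that $B(z,r)\subset\operatorname{cl}\Lambda(U)$ with $r>e+\ell d$.*

*Then $z\in G(U)$, and*
$$\operatorname{dist}(u,G^{-1}(z))\le\frac{d}{r-e-\ell d}\|G(u)-z\|\quad\forall u\in U.$$

*Proof.* Set $r'=r-e$, and fix $\varepsilon\in(0,r'-\ell d)$. Let $u\in U$ with $\delta=\|z-G(u)\|>0$. The point
$$z'=\Lambda(u)+(1+r'/\delta)(z-G(u))$$
lies in $B(z,r)$. Hence $\|\Lambda(v)-z'\|\le\varepsilon$ for some $v\in U$.

Put $\alpha=\delta/(\delta+r')$ and $u^+=u+\alpha(v-u)\in U$. Then
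$$\Lambda(u^+)-\Lambda(u)=z-G(u)+\alpha(\Lambda(v)-z'),$$
and therefore
$$\|u^+-u\|\le\frac{d}{r'}\delta,\qquad \|G(u^+)-z\|\le\frac{\varepsilon+\ell d}{r'}\delta.$$
Repeating this step, we either reach a solution or obtain a Cauchy sequence converging to one. The total length of the steps is at most $d\delta/(r'-\ell d-\varepsilon)$. Let $\varepsilon\to0$. ∎

## 3. Some properties of scaled linearizations

Fix $h\in X$ and $a\in Y$. For $t,\rho>0$ define

$$U_t(\rho)=\{u\in B(0,\rho)\mid t(h+u)\in M\},\quad \Lambda_t(u)=t^{-1}Au+Hu-a,\quad Z_t(\rho)=\Lambda_t(U_t(\rho)),$$

$$\sigma_t(\lambda,\rho)=\sup_{z\in Z_t(\rho)}\langle\lambda,z\rangle,\qquad m(\rho)=\liminf_{t\to0+}\ \inf_{\|\lambda\|=1}\sigma_t(\lambda,\rho).$$

The sets $U_t(\rho)$ are closed and convex, and $m$ is nondecreasing.

We call $(h,a)$ *regular* if (1.4) holds, that is, if $m(\rho)>0$ for all $\rho>0$. We call it *attainable* if, for small $t>0$, there are points $u(t)$ with

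$$t(h+u(t))\in M,\qquad u(t)\to0,\qquad \Lambda_t(u(t))\to0\quad\text{as }t\to0+.\tag{3.1}$$

Both notions depend on $F$ only through $A$ and $H$.

**Lemma 3.1.** *The pair $(h,a)$ is attainable if and only if $m(\rho)\ge0$ for all $\rho>0$. Moreover, the following are equivalent:*

(a) *The pair is regular.*

(b) *The pair is attainable, and $m(\rho_0)>0$ for some $\rho_0>0$.*

(c) *There is $c>0$ such that $m(\rho)\ge c\rho$ for all $\rho\in(0,1]$.*

*Proof.* By (2.1), $m(\rho)\ge0$ means that $\operatorname{dist}(0,Z_t(\rho))\to0$. This follows from (3.1). Conversely, suppose it holds for all $\rho$. Choose $t_j$ strictly decreasing to $0$ so that for each $t\le t_j$ some $u\in U_t(1/j)$ satisfies $\|\Lambda_t(u)\|\le1/j$. Taking such a point for $t\in(t_{j+1},t_j]$ gives (3.1).

In particular, (a) implies (b). Assume (b), where we may take $\rho_0\ge1$, and let $0<c_0<m(\rho_0)$. For $\rho\in(0,1]$ set $\alpha=\rho/(2\rho_0)$. For small $t$,
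$$(1-\alpha)u(t)+\alpha U_t(\rho_0)\subset U_t(\rho).$$
Since $\Lambda_t$ is affine, $m(\rho)\ge\alpha c_0$, which is (c). Finally, (c) implies (a) by monotonicity. ∎

Set $q=\|F''(0)\|$ and
$$G_t(u)=t^{-2}\big(F(t(h+u))-\varphi(t)\big).$$

**Proposition 3.1.** *There are $\bar t>0$ and a function $\varepsilon(t)\ge0$, tending to $0$ as $t\to0+$, such that the following hold for all $t\in(0,\bar t]$ and $\rho\in(0,1]$:*

(i) *$\|G_t(u)-\Lambda_t(u)\|\le\frac12q\rho^2+\varepsilon(t)$ for $u\in B(0,\rho)$.*

(ii) *Let $B(z,r)\subset\operatorname{cl}Z_t(\rho)$ with $r>e_t(\rho):=\frac52q\rho^2+3\varepsilon(t)$. Then $z\in G_t(U_t(\rho))$, and*
$$\operatorname{dist}(u,U_t(\rho)\cap G_t^{-1}(z))\le\frac{2\rho}{r-e_t(\rho)}\|G_t(u)-z\|\quad\forall u\in U_t(\rho).$$

*Proof.* The remainder $R(x)=F(x)-Ax-\frac12F''(0)[x,x]$ satisfies $R'(x)=o(\|x\|)$, and hence $R(x)=o(\|x\|^2)$. We have

$$G_t(u)-\Lambda_t(u)=\tfrac12F''(0)[u,u]+t^{-2}R(t(h+u)).\tag{3.2}$$

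On $B(0,1)$, the last term and its derivative in $u$ are bounded by some $\varepsilon(t)\to0$. This proves (i). It also shows that $G_t-\Lambda_t$ is $(q\rho+\varepsilon(t))$-Lipschitz on $B(0,\rho)$. Now (ii) follows from Lemma 2.1 with $d=2\rho$. ∎

## 4. Point-based criteria for regularity

For $\xi\in X$ let
$$R^2_M(\xi)=\{w\in X\mid t\xi+t^2w\in M\text{ for all small }t>0\}.$$
Comparing two values of $t$ shows that $R^2_M(\xi)\subset\operatorname{span}M$. If $\xi\in R_M$, then $R_M\subset R^2_M(\xi)$, because $t\xi+t^2w$ is the midpoint of $2t\xi$ and $2t^2w$.

For an integer $k\ge1$, let $\mathcal P_k$ consist of the pairs $(u,w)$ with $\|u\|,\|w\|\le k$ and $t(h+u)+t^2w\in M$ for all $t\in(0,1/k]$. These sets are convex and increase with $k$. For $(u,w)\in\mathcal P_k$ and $t\le1/k$,

$$u+tw\in U_t(k+1),\qquad\Lambda_t(u+tw)=t^{-1}Au+Aw+Hu-a+tHw.\tag{4.1}$$

Define the convex sets
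$$W_k=\{Aw+Hu\mid(u,w)\in\mathcal P_k,\ Au=0\},\qquad W=\bigcup_kW_k.$$
We will use the inclusion

$$a\in\operatorname{cl}AR^2_M(h),\tag{4.2}$$

which is automatic when $h\in R_M$ and $a\in\operatorname{cl}AR_M$. We combine it with one of two conditions, the first algebraic and the second scalar.

**(A)** $a\in\operatorname{core}W$.

**(S)** There is $k$ such that, for every $\lambda$ with $\|\lambda\|=1$ and every $\varepsilon>0$, some $(u,w)\in\mathcal P_k$ satisfies
$$\langle\lambda,Au\rangle\ge-\varepsilon,\qquad\langle\lambda,Aw+Hu-a\rangle\ge1/k.$$

In (S) the vector $u$ may be far from $\ker A$. This is what makes the condition useful for nonclosed ranges.

**Proposition 4.1.** *Inclusion (4.2) implies attainability, and* (A) *implies* (S). *If (4.2) and* (S) *hold, then $(h,a)$ is regular.*

*Proof.* Let $w\in R^2_M(h)$ and $\rho>0$. Then $tw\in U_t(\rho)$ for small $t$, and $\Lambda_t(tw)\to Aw-a$. Thus $m(\rho)\ge-\|Aw-a\|$, and (4.2) gives attainability by Lemma 3.1.

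Under (A), $Y=\bigcup_{n,k}n(W_k-a)$. By Baire's theorem, some $\operatorname{cl}(W_k-a)$ contains a ball $B(y_0,r)$ with $r>0$. After increasing $k$, it also contains $-\tau y_0$ for some $\tau>0$. By convexity it contains $B(0,\tau r/(1+\tau))$. Increasing $k$ once more gives (S).

Under (S), formula (4.1) yields
$$\sigma_t(\lambda,k+1)\ge 1/k-\varepsilon/t-tk\|H\|$$
for $t\le1/k$, all unit $\lambda$, and all $\varepsilon>0$. Hence $m(k+1)\ge1/k$, and Lemma 3.1 applies. ∎

**Proposition 4.2.** *Let $M$ be conical. Then $(h,a)$ is regular if and only if (4.2) and* (S) *hold.*

*Proof.* Only necessity remains. Let $M$ coincide near $0$ with the closed convex cone $K$, and let the pair be regular. By (3.1), $h+u(t)\in K$ for small $t$, and so $h\in K$. Convexity gives $u(t)/t\in R^2_M(h)$. Since $Au(t)/t\to a$, we obtain (4.2).

For small $t$, the set $U_t(1)$ equals $V=(K-h)\cap B(0,1)$. Therefore there are $c,s_0>0$ such that

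$$\sup_{v\in V}\langle\lambda,sAv+Hv-a\rangle\ge3c\quad\text{whenever }s\ge s_0,\ \|\lambda\|=1.\tag{4.3}$$

Fix a unit $\lambda$, and consider the compact convex set
$$E=\operatorname{cl}\{(\langle\lambda,Av\rangle,\ \langle\lambda,s_0Av+Hv-a\rangle-3c)\mid v\in V\}\subset\mathbb R^2.$$
If $E$ missed $\mathbb R^2_+$, separation would give $p\in\mathbb R^2_+$ with $\max_{e\in E}p\cdot e<0$. By compactness we could perturb $p$ so that $p_2>0$. This contradicts (4.3) with $s=s_0+p_1/p_2$. Hence, for each $\varepsilon>0$, some $v\in V$ satisfies
$$\langle\lambda,Av\rangle\ge-\varepsilon,\qquad\langle\lambda,s_0Av+Hv-a\rangle\ge2c.$$

Fix $\alpha\in(0,1)$ with $\alpha\|H\|\le c$, and set $u=(1-\alpha)v$ and $w=s_0v$. For $t\le\alpha/s_0$, the point $h+u+tw$ lies on the segment $[h,h+v]\subset K$. Thus $(u,w)\in\mathcal P_k$ for some $k\ge1/c$ independent of $\lambda$ and $\varepsilon$. This pair satisfies both inequalities in (S). ∎

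In finite dimensions, (A) is exact for a wider class of sets. Let
$$T^2(\xi)=\{w\mid\operatorname{dist}(t\xi+t^2w,M)=o(t^2)\}.$$
Following [5, section 3.3], $M$ is *second-order regular* at $0$ if $\operatorname{dist}(w_j,T^2(\xi))\to0$ whenever $t_j\to0+$, $t_jw_j\to0$, and $t_j\xi+t_j^2w_j\in M$. Polyhedra and positive semidefinite cones are second-order regular at each of their points [5].

**Proposition 4.3.** *Let $X$ and $Y$ be finite dimensional, and let $M$ be second-order regular at $0$. Then $(h,a)$ is regular if and only if (4.2) and* (A) *hold.*

*Proof.* We first show that $T^2(\xi)\subset\operatorname{cl}R^2_M(\xi)$. Let $x(t)=t\xi+t^2w+e(t)\in M$ with $e(t)=o(t^2)$. Then $\xi$, $w$, and $e(t)$ lie in $\operatorname{span}M$. For $x_0\in\operatorname{ri}M$, $\varepsilon>0$, and small $t$,
$$t\xi+t^2(w+\varepsilon x_0)=(1-\varepsilon t^2)x(t)+\varepsilon t^2\Big(x_0+x(t)-\frac{e(t)}{\varepsilon t^2}\Big)\in M,$$
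which proves the inclusion.

Suppose now that $t_j\to0+$, $u_j\in U_{t_j}(1)$, $u_j\to u$, and $\Lambda_{t_j}(u_j)\to z$. Then $Au=0$, and $w_j=(u_j-u)/t_j$ satisfies $Aw_j\to a+z-Hu$. Second-order regularity gives
$$a+z-Hu\in\operatorname{cl}AR^2_M(h+u).$$

Let the pair be regular. By (3.1) we may take $u=0$ and $z=0$, which gives (4.2). By (2.1) and compactness of $B(0,1)$, every sufficiently small $z$ arises in this way for some $u$. Thus $a\in\operatorname{int}\operatorname{cl}W=\operatorname{int}W$. The converse is Proposition 4.1. ∎

The last criterion replaces (A) by a density condition, provided the required estimate is known up to a compact term.

**Proposition 4.4.** *Let $(h,a)$ be attainable, and let $\operatorname{cone}(W-a)$ be dense in $Y$. Suppose that there are $\rho,c>0$ and a nonempty compact set $E\subset Y$ such that*
$$\sigma_t(\lambda,\rho)\ge c-\max_{y\in E}|\langle\lambda,y\rangle|$$
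*for all unit $\lambda$ and all small $t>0$.*

*Then $(h,a)$ is regular.*

*Proof.* Otherwise $m(j)\le0$ for all $j$, by Lemma 3.1. Choose $t_j\to0+$ and unit $\lambda_j$ with $\sigma_{t_j}(\lambda_j,j)\le1/j$, and let $\lambda$ be a weak-star cluster point of $\{\lambda_j\}$. A bounded weak-star convergent net converges uniformly on $E$, so the assumed estimate gives $\lambda\ne0$. By (4.1), $\lambda$ is nonpositive on $W-a$. This contradicts the density assumption. ∎

## 5. Main results

For $\theta,t>0$ define
$$D(t)=\operatorname{conv}\big(\{0\}\cup((M-th)\cap B(0,t))\big),\qquad \mathcal H_\theta(t)=\varphi(t)+\theta AD(t)+B(0,\theta t^2).$$
The sets $\mathcal H_\theta(t)$ increase with $\theta$. They are the sections of our horn.

**Theorem 5.1.** *Let $M$ be closed and convex, with $0\in M$. Let $F$ be differentiable near $0$ and twice differentiable at $0$, with $F(0)=0$. For any $h\in X$ and $a\in Y$, the following are equivalent:*

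(a) *The pair $(h,a)$ is regular.*

(b) *There are $\gamma>0$ and $\Delta_0\in(0,1]$ such that, for every $\Delta\in(0,\Delta_0]$, there is $t_0>0$ with*
$$\mathcal H_{\gamma\Delta}(t)\subset F(M\cap B(th,\Delta t))\quad\forall t\in(0,t_0].\tag{5.1}$$

(c) *There are arbitrarily small $\Delta>0$ such that, for some $\theta>\frac12q\Delta^2$ and all small $t>0$,*
$$B(\varphi(t),\theta t^2)\subset\operatorname{cl}\operatorname{conv}F(M\cap B(th,\Delta t)).$$

*In* (b) *one can also arrange that, with $C$ independent of $\Delta$ and $t$,*
$$\operatorname{dist}(x,M\cap F^{-1}(y))\le\frac Ct\|F(x)-y\|\quad\forall x\in M\cap B(th,\Delta t),\ \forall y\in\mathcal H_{\gamma\Delta}(t).\tag{5.2}$$

*Proof.* Assume (a). By Lemma 3.1 there is $c>0$ with $m(\rho)>4c\rho$ on $(0,1]$. Set
$$\kappa=1+\|H\|+\|a\|,\qquad\gamma=\min\{1/2,\ c/(2\kappa)\},$$
and choose $\Delta_0\in(0,1]$ with $\frac52q\Delta_0\le c/8$. Given $\Delta\le\Delta_0$, use (2.1) to choose $t_0\le\bar t$ so that, for $t\le t_0$,

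$$B(0,2c\Delta)\subset\operatorname{cl}Z_t(\Delta/2),\qquad 3\varepsilon(t)\le c\Delta/8.\tag{5.3}$$

Let $y\in\mathcal H_{\gamma\Delta}(t)$ and $z=t^{-2}(y-\varphi(t))$. Since $U_t(1)$ is nonempty and convex,
$$z=\tau t^{-1}Av+\eta\quad\text{with}\quad v\in U_t(1),\quad0\le\tau\le\gamma\Delta,\quad\|\eta\|\le\gamma\Delta.$$
Consequently,
$$\|z-\tau\Lambda_t(v)\|\le\kappa\gamma\Delta\le c\Delta/2.$$
As $\tau\le\Delta/2\le1/2$, we have $\tau v+(1-\tau)U_t(\Delta/2)\subset U_t(\Delta)$. By (5.3), the set $\operatorname{cl}Z_t(\Delta)$ therefore contains $B(\tau\Lambda_t(v),c\Delta)$, and hence $B(z,c\Delta/2)$.

Since $e_t(\Delta)\le c\Delta/4$, Proposition 3.1(ii) gives $u\in U_t(\Delta)$ with $G_t(u)=z$. Then $x=t(h+u)$ solves (1.1), which proves (5.1). The distance estimate of that proposition becomes (5.2) with $C=8/c$.

Assertion (b) implies (c), because $\gamma\Delta>\frac12q\Delta^2$ for small $\Delta$.

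Under (c), $B(0,\theta)\subset\operatorname{cl}\operatorname{conv}G_t(U_t(\Delta))$ for small $t$. Proposition 3.1(i) gives $m(\Delta)\ge\theta-\frac12q\Delta^2>0$. This holds for arbitrarily small $\Delta$, so (a) follows by monotonicity. ∎

The shape of the horn is optimal up to the value of $\theta$. Indeed, Proposition 3.1(i) shows, without any regularity assumption, that
$$F(M\cap B(th,t))\subset\mathcal H_{\kappa+q}(t)\quad\text{for small }t.$$

The necessity part of Theorem 5.1 uses a relation between $\theta$ and $\Delta$, whereas (1.3) prescribes none. We therefore consider a weaker property.

**(C)** There is $N>0$ such that, for every $\Delta>0$, some $\theta>0$ satisfies
$$B(\varphi(t),\theta t^2)\subset F(M\cap B(0,Nt)\cap\operatorname{cone}B(h,\Delta))\quad\text{for all small }t>0.$$

This property follows from the conclusion of [3, Theorem 5.1], and also from Theorem 5.1(b).

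**Theorem 5.2.** *In the setting of Theorem 5.1, assume at least one of the following:*

(i) *$Ah\ne0$.*

(ii) *$a\in\operatorname{cl}L$ and $Hh\notin\operatorname{cl}L$.*

(iii) *$h\in R_M$ and $a\in\operatorname{ri}AM$.*

*Then there is a continuous polynomial $P$ of degree at most two, with $P(0)=0$, $P'(0)=A$, and $P''(0)[h,\cdot]=H$, that has property* (C) *only if $(h,a)$ is regular.*

*Consequently, regularity is necessary and sufficient for* (C) *to hold for every mapping as in Theorem 5.1 with the given $A$ and $H$.*

*Proof.* Sufficiency follows from Theorem 5.1, so we construct $P$. In case (iii) the pair is attainable, by Proposition 4.1.

If $h=0$, then $H=0$ and we are in case (iii). For $P=A$, property (C) gives $m(N)>0$, and Lemma 3.1 applies.

Let $h\ne0$. For a functional $\ell\in X^*$ with $\ell(h)=1$, chosen below, set
$$P(x)=Ax+\ell(x)Hx-\tfrac12\ell(x)^2Hh.$$
This polynomial has the required derivatives. Suppose it has property (C). Take $\Delta>0$ with $\Delta\|\ell\|\le1/2$, and the corresponding $\theta$.

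For small $t$ and every $\eta\in B(0,\theta)$, property (C) gives a solution $t\xi\in M$ of $P(t\xi)=\varphi(t)+t^2\eta$, with $\|\xi\|\le N$ and $\xi\in\operatorname{cone}B(h,\Delta)$. Put $u=\xi-h$ and $s=\ell(u)$. By (3.2),

$$\Lambda_t(u)+sHu-\tfrac12s^2Hh=\eta.\tag{5.4}$$

In particular, $t^{-1}Au$ is bounded uniformly in $t$ and $\eta$.

Write $\xi=\beta(h+e)$ with $\beta>0$ and $\|e\|\le\Delta$. Then
$$1+s=\beta(1+\ell(e))>0,\qquad \frac{\xi}{1+s}-h=\frac{e-\ell(e)h}{1+\ell(e)}.$$
With $k_0=2(1+\|\ell\|\|h\|)$, it follows that

$$\|u\|\le|s|\,\|h\|+(1+s)k_0\Delta.\tag{5.5}$$

*Case* (i). Choose $\mu\in Y^*$ with $\langle\mu,Ah\rangle=1$, and let $\ell=\mu\circ A$. Then $s=O(t)$, uniformly in $\eta$. By (5.4) and (5.5), $\Lambda_t(u)=\eta+O(t)$, and $\|u\|\le2k_0\Delta$ for small $t$. Thus $m(2k_0\Delta)\ge\theta>0$. Since $\Delta$ is arbitrarily small, the pair is regular.

In the remaining cases we may assume $Ah=0$, so that $Au=A\xi\in L$.

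*Case* (ii). Choose $\mu\in Y^*$ vanishing on $L$ with $\langle\mu,Hh\rangle=1$, and let $\ell=\mu\circ H$. Applying $\mu$ to (5.4) gives
$$s(2+s)=2\langle\mu,\eta\rangle.$$
Since $2+s>1$, we get $|s|\le2\|\mu\|\theta$. We are free to decrease $\theta$, so by (5.5) we may assume $\|u\|\le2k_0\Delta$. Then
$$\|\Lambda_t(u)-\eta\|\le\theta\big(4k_0\|\mu\|\|H\|\Delta+2\|\mu\|^2\|Hh\|\theta\big)\le\theta/2,$$
provided $\Delta$, and then $\theta$, are small enough. Hence $m(2k_0\Delta)\ge\theta/2$, and the pair is regular.

*Case* (iii). Here $L$ is closed, and by case (ii) we may assume $Hh\in L$. Take any $\ell$ with $\ell(h)=1$, and fix one $\Delta$ as above. Set $\rho=N+\|h\|$. For a unit $\lambda$, let $n(\lambda)$ be the norm of its restriction to $L$.

Apply (2.2) with $b=a$. Uniformly in $w\in M\cap B(0,k)$, we have $tw\in U_t(\rho)$ for small $t$, and $\Lambda_t(tw)=Aw-a+O(t)$. Thus

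$$\sigma_t(\lambda,\rho)\ge\delta\,n(\lambda)-O(t).\tag{5.6}$$

Next, put $\tau=1+s$ and $T=N\|\ell\|$, so that $0<\tau\le T$. Equation (5.4) reads
$$\tau H\xi=\eta+\left(a+\tfrac12(1+\tau^2)Hh-t^{-1}A\xi\right).$$
The expression in parentheses belongs to $L$ and is uniformly bounded. The point $u'=(\tau/T)\xi-h$ belongs to $U_t(\rho)$, and
$$\Lambda_t(u')=\frac\tau T\,t^{-1}A\xi+\frac\tau TH\xi-Hh-a=\frac\eta T+l.$$
Here $l\in L$ and $\|l\|\le C_0$, with $C_0>0$ independent of $t$ and $\eta$. Taking the supremum over $\eta$ gives

$$\sigma_t(\lambda,\rho)\ge\theta/T-C_0\,n(\lambda).\tag{5.7}$$

Multiply (5.6) by $C_0$ and (5.7) by $\delta$, and add. This yields
$$m(\rho)\ge\frac{\delta\theta}{T(C_0+\delta)}>0,$$
and Lemma 3.1 completes the proof. ∎

*Remark 5.1.* The alternatives (i)–(iii) cannot simply be omitted. Let $M=X=\mathbb R\times\ell_\infty$ with the maximum norm, $Y=\ell_\infty$, $h=(1,0)$, and $a=0$. Let $F$ be any mapping with the same $A$ and $H$ as $(v,z)\mapsto((4^{-n}-v)z_n)_n$. For $t=4^{-n}$, the $n$th component of $\Lambda_t$ vanishes, so the pair is not regular.

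On the other hand, for small $t$ there is $\tau\in[t,4t]$ of the form $2\cdot4^{-j}$, and then $Z_\tau(\rho)\supset B(0,\rho/2)$. Fix $\rho\le\min\{\Delta,1\}$ with $10q\rho<1$. Since $\varphi\equiv0$, Proposition 3.1(ii) gives $F(B(\tau h,\rho\tau))\supset B(0,\rho t^2/4)$ for small $t$. Thus (C) holds with $N=8$.

## 6. Some particular cases

We begin with conditions of the form (1.2). For $h\in R_M$, let
$$K_h=\operatorname{cone}\{u\in X\mid R^2_M(h+u)\ne\emptyset\}.$$
The set $R_M^2(\xi)$ is nonempty if $\xi\in R_M$, and empty if $\xi\notin\operatorname{cl}R_M$. Hence
$$R_M\subset\operatorname{cone}(R_M-h)\subset K_h\subset\operatorname{cl}\operatorname{cone}(R_M-h).$$

**Corollary 6.1.** *Let $h\in R_M$ and $a\in\operatorname{rc}AR_M$. If*
$$L+H(\ker A\cap K_h)=Y,\tag{6.1}$$
*then $(h,a)$ is regular. The converse holds if $X$ and $Y$ are finite dimensional and $M$ is second-order regular at $0$.*

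*Proof.* Inclusion (4.2) holds. Since $a\in\operatorname{rc}AR_M$ and $AR_M\subset W$, the convex cone $\operatorname{cone}(W-a)$ contains $L$. Since $R_M^2(\xi)\subset\operatorname{span}M$, it follows that
$$\operatorname{cone}(W-a)=L+H(\ker A\cap K_h).$$
Thus (6.1) is equivalent to (A). Apply Propositions 4.1 and 4.3. ∎

To recover [3, Theorem 5.1], let $h\in M$, $\|h\|<1$, and $a,b\in\operatorname{ri}AM$. Condition (1.2) implies (6.1), so it remains to compare the horns.

Take $\delta$ and $k$ from (2.2), with $\delta\le\|b\|/2$ if $b\ne0$. Each nonzero $y\in\Gamma_{b,\delta}$ is a positive multiple of a point of $B(b,\delta)\cap L$ of norm at least $\delta$. Therefore

$$y\in(k\|y\|/\delta)\,A(M\cap B(0,1))\quad\forall y\in\Gamma_{b,\delta}.\tag{6.2}$$

For $t\le1/2$ we have $t(M\cap B(0,1))\subset D(t)$. Hence the left-hand side of (1.3) lies in $\mathcal H_{\theta\max\{1,k/\delta\}}(t)$. Also,
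$$B(th,\Delta t)\subset B(0,t)\cap\operatorname{cone}B(h,\Delta)\quad\text{for }\Delta\le1-\|h\|.$$
So (5.1) implies (1.3), with $\theta$ proportional to $\Delta$ for small $\Delta$.

In [3, Theorem 5.2] it is asserted that, when $\operatorname{ri}M\ne\emptyset$, one may replace $R_M$ in (1.2) by $\operatorname{cl}\operatorname{cone}(R_M-h)$. The resulting condition is called weak 2-regularity. The next example shows that it does not suffice.

*Example 6.1.* Let
$$M=\{x\in\mathbb R^3\mid x_2,x_3\ge0,\ x_1^2\le x_2x_3\},\qquad F(x)=(x_2,\,x_1x_3),\qquad h=(0,0,\tfrac12).$$
Thus $M$ is the cone of positive semidefinite $2\times2$ matrices. We have
$$L=\mathbb R\times\{0\},\qquad \operatorname{cl}\operatorname{cone}(R_M-h)=\{u\mid u_2\ge0\},\qquad Hu=(0,u_1/2),$$
so weak 2-regularity holds.

For $a=b=(1,0)$, inclusion (1.3) would give $x\in M\cap B(0,t)$ with $F(x)=t^2(1,\theta)$. But then
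$$\theta t^2=x_1x_3\le x_2^{1/2}x_3^{3/2}\le t^{5/2},$$
which is false for small $t$.

The proof in [3] applies an inner approximation result for tangent cones to the intersection of a tangent cone with $\ker A$. That intersection can be larger than the tangent cone to the intersection. Corollary 6.1 gives a valid replacement, with $K_h$ in place of the closed cone and with no assumption on $\operatorname{ri}M$.

Directions outside $R_M$ are admissible as well. Take $F(x)=x$, $M=\{x\in\mathbb R^2\mid x_2\ge x_1^2\}$, and $h=(h_1,0)$, as in [3, Example 5.1]. By Proposition 4.1, $(h,a)$ is regular whenever $a_2>h_1^2$.

We turn to nonclosed ranges. In the next result $A$ may be compact and injective on an infinite dimensional space, in which case (6.1) fails for every $h$.

**Corollary 6.2.** *Let $X=Y$ be a Hilbert space, let $h\in\operatorname{int}M$, and let $\langle Ax,x\rangle\ge0$ for all $x$. Let $H=H_0+H_1$, where $H_1$ is compact and $\langle H_0x,x\rangle\ge c\|x\|^2$ for some $c>0$. Assume that $AX+H\ker A$ is dense.*

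*Then $(h,a)$ is regular for every $a\in\operatorname{cl}AX$.*

*Proof.* Choose $\rho>0$ with $B(h,2\rho)\subset M$. Then $R^2_M(h+u)=X$ for $\|u\|\le\rho$. Hence (4.2) holds, and $\operatorname{cone}(W-a)$ is dense. For a unit $\lambda$ and $t\le1$, the choice $u=\rho\lambda$ gives
$$\sigma_t(\lambda,\rho)\ge\rho c-|\langle\lambda,\rho H_1\lambda-a\rangle|.$$
Apply Proposition 4.4 with $E=\operatorname{cl}H_1B(0,\rho)-a$. ∎

If $(h,a)$ is regular and $Ah=0$, Theorem 5.1 gives stability under a cone of perturbations with nonempty interior. Namely, for all $y$ near $\frac12Hh+a$ and all small $\varepsilon>0$, the equation $F(x)=\varepsilon y$ has a solution in $M$ of norm $O(\varepsilon^{1/2})$. The next example exhibits this with an active constraint and a nonclosed range.

*Example 6.2.* Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, and let $\omega\in\mathbb R^2$ have rationally independent components. Let $\partial$ be the derivative along the flow $\psi\mapsto\psi+s\omega$. Consider the real Banach spaces
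$$Y=C(\mathbb T^2,\mathbb R\times\mathbb C),\qquad X=\{x\in Y\mid\partial x\in Y\},$$
the latter with the graph norm. For $\beta\in\mathbb C\setminus\{0\}$, set
$$F(v,z)=\left(\partial v+v-|z|^2,\ \partial z+\tfrac12\beta z^2\right)+g(v,z),\qquad M=\{(v,z)\in X\mid v\ge0\}.$$
Here $g$ is any real polynomial map of $\mathbb R\times\mathbb C$ into itself with terms of degree at least three, acting pointwise.

Take $h=(0,1)$, which lies on the boundary of $M$, and $a=(1,0)=A(1,0)$. Then (4.2) holds, and
$$A(v,z)=(\partial v+v,\ \partial z),\qquad H(v,z)=(-2\operatorname{Re}z,\ \beta z).$$

For $\operatorname{Re}\mu>0$,
$$((\partial+\mu)^{-1}\eta)(\psi)=\int_0^\infty e^{-\mu s}\eta(\psi-s\omega)\,ds,$$
and reversing time gives a similar formula for $\operatorname{Re}\mu<0$. In the supremum norm these inverses are bounded by $1/|\operatorname{Re}\mu|$. For $\mu=1$ the inverse preserves nonnegativity.

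The kernel of $\partial$ consists of the constants, and the closure of its range consists of the functions with zero mean. The range is not closed. Indeed, for $k\in\mathbb Z^2\setminus\{0\}$, the function $e^{ik\cdot\psi}$ is at distance at least $1$ from the constants, while $|k\cdot\omega|$ can be arbitrarily small.

Consequently $L$ is not closed, $\operatorname{ri}AM=\emptyset$, and $L+H\ker A\ne Y$. So both (1.2) and (A) fail. We claim that *$(h,a)$ is regular if and only if $\operatorname{Re}\beta\ne0$*.

Let $\operatorname{Re}\beta\ne0$. The equation $\Lambda_t(v,z)=(\eta_1,\eta_2)$ has the solution
$$z=t(\partial+t\beta)^{-1}\eta_2,\qquad v=t(\partial+1)^{-1}(1+2\operatorname{Re}z+\eta_1).$$
Here $\|z\|_\infty\le\|\eta_2\|_\infty/|\operatorname{Re}\beta|$. Thus $v\ge0$ for all $\eta$ in a fixed small ball. The equations also bound $(v,z)$ in $X$, uniformly for $t\le1$. By Lemma 3.1, the pair is regular.

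In particular, for $y$ near $(0,\beta/2)$ and small $\varepsilon>0$, the differential system with forcing $\varepsilon y(s\omega)$ has a quasi-periodic solution of size $O(\varepsilon^{1/2})$ with $v\ge0$. No Diophantine condition is needed. For unconstrained systems, this way of avoiding small divisors is known; see [6].

Now let $\beta=i\beta_0$ with $\beta_0$ real. There are arbitrarily small positive numbers of the form $t=-k\cdot\omega/\beta_0$. For each of them, the $k$th Fourier coefficient of the second component of $\Lambda_t$ vanishes identically. Hence the pair is not regular, which proves the claim.

In this last case, Theorem 5.2(ii) gives a quadratic mapping with the same $A$ and $H$ that fails (C). Yet
$$\operatorname{cl}L+H(\ker A\cap R_M)=Y$$
for every $\beta\ne0$. Thus replacing $L$ by its closure in (1.2) does not give a sufficient condition.

## 7. Inverse function theorem

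When $\varphi\equiv0$, a whole neighborhood of $0$ is covered, and the distance to the solution set can be estimated from both sides. Define
$$\nu(y)=\inf_{x\in M}\max\{\|x\|,\ \|y-Ax\|^{1/2}\}.$$
Taking $x=0$ shows that $\nu(y)\le\|y\|^{1/2}$.

**Theorem 7.1.** *In the setting of Theorem 5.1, let $Ah=0$, and let $(h,a)$ be regular for $a=-\frac12Hh$.*

*Then there is $C\ge1$ such that, for all $y$ near $0$, system (1.1) is solvable and*
$$C^{-1}\nu(y)\le\operatorname{dist}(0,M\cap F^{-1}(y))\le C\nu(Cy).$$
*If $M$ is conical, the right-hand side is at most $C^2\nu(y)$ for $y$ near $0$.*

*Proof.* By Theorem 5.1, there are $\theta,t_0>0$ with $\mathcal H_\theta(t)\subset F(M\cap B(th,t))$ for $t\le t_0$. Decrease $t_0$ so that the points in (3.1) satisfy $\|u(t)\|\le1/2$ and $\|t^{-1}Au(t)\|\le\|a\|+1$. Set
$$\alpha=\frac1{2(1+\|h\|)},\qquad C=\max\Big\{\frac{\|a\|+2}{\alpha\theta},\ 1+\|h\|,\ \sqrt{q+1}\Big\}.$$

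Let $y$ be so small that $\nu(Cy)<t_0$, and take $t\in(\nu(Cy),t_0]$. There is $x\in M\cap B(0,t)$ with $\|Cy-Ax\|\le t^2$. The point
$$x'=\alpha(x-th)+(1-\alpha)tu(t)$$
belongs to $D(t)$. Since $Ah=0$,
$$\|\alpha Cy-Ax'\|\le(\|a\|+2)t^2.$$
Hence $y\in\mathcal H_\theta(t)$, and (1.1) has a solution of norm at most $(1+\|h\|)t$. Letting $t$ decrease to $\nu(Cy)$ proves the upper estimate.

For the lower estimate it now suffices to consider solutions $x$ of small norm. They satisfy $\|y-Ax\|\le(q+1)\|x\|^2$, so $\nu(y)\le C\|x\|$.

If $M$ is conical, replacing $x$ by $Cx$ in the definition of $\nu$ gives $\nu(Cy)\le C\nu(y)$ for small $y$. ∎

For $b\in\operatorname{ri}AM$ and $\delta$ as in (6.2), the upper bound is
$$O\big(\max\{\|y\|,\ \operatorname{dist}(y,\Gamma_{b,\delta})^{1/2}\}\big).$$
This is the estimate of [3, Corollary 6.4], obtained here without assuming that $L$ is complemented. The last example shows that, with a nonclosed range, every exponent between $1/2$ and $1$ can occur along rays of right-hand sides.

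*Example 7.1.* Let $X=\mathbb R\times\ell_\infty$ with the maximum norm, $Y=\ell_\infty$, $M=\mathbb R_+\times\ell_\infty$, and $h=(1,0)$. Let $F$ be any mapping with the same $A$ and $H$ as $(v,z)\mapsto((n^{-1}+v)z_n)_n$. Then $Ah=Hh=0$. For $a=0$ we have $\Lambda_t(0,z)=((1+1/(nt))z_n)_n$, so $m(\rho)\ge\rho$ and Theorem 7.1 applies.

Let $y=(\varepsilon n^{-p})_n$ with $p\in[0,1]$, and let $t\in(0,1]$. Then $\nu(y)\le t$ if and only if
$$\varepsilon n^{-p}\le t/n+t^2\quad\text{for all }n.$$
This holds when $\varepsilon\le t^{2-p}$, because $t/n+t^2\ge(t/n)^p(t^2)^{1-p}$. Conversely, taking $n=\lceil1/t\rceil$ shows that it forces $\varepsilon\le4t^{2-p}$. Therefore, as $\varepsilon\to0+$, the distance from $0$ to the solution set has exact order $\varepsilon^{1/(2-p)}$.
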